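# A Coupling Proof of the General Lower Bound for the Oracle Computational Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Wang, Gu and Liu (2015), which bounds the risk of a hypothesis test from below in terms of the number of oracle queries behind it. We prove a stronger inequality by a coupling that uses one uniform random variable. The argument needs no analysis of how the distinguishable sets intersect and no optimization over tests. Like the original proof, it treats an arbitrary fixed list of queries. We show that this restriction cannot simply be dropped: read as a claim about all adaptive algorithms, the original statement is false. The same coupling gives a correct adaptive version, at the cost of a factor 2 in the number of queries and a factor 13 in the sample size.

## 1 Introduction

How well can one test a null distribution $\mathbb P_0$ against $N$ alternatives, given only approximate expectations of $T$ bounded functions? Wang, Gu and Liu (2015), hereafter WGL, address this question for an oracle that has the accuracy of $n$ samples and may fail with probability $2\xi$. Let $M$ be the largest number of alternatives that one query can distinguish from $\mathbb P_0$. Their main result, Theorem 4.2 of that paper, provides an oracle against which every test $\phi$ has risk

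$$\overline R(\phi)\ \ge\ \min\Big\{1-\frac{TM}{N}+\min\Big\{2\xi,\frac TN,\frac MN\Big\},\ \ \frac TN+1-2\xi,\ \ 1\Big\}.\tag{1.1}$$

Their computational lower bounds for shifted mean detection and sparse principal component detection rest on this inequality.

The original proof has three stages.

- It splits into two cases, according to whether every query distinguishes some alternative that no other query does.
- It constructs and validates a different oracle in each case. In the first case, the failure probability is divided among $T$ selected alternatives.
- It counts the responses on which a test accepts, minimizes the risk over these counts, and merges the two resulting bounds.

We replace all three stages by one coupling, and obtain

$$\overline R(\phi)\ \ge\ \min\Big\{1,\ 1-\frac{TM}{N}+2\xi\Big\}.\tag{1.2}$$

This implies (1.1), whose first entry is at most $1-TM/N+2\xi$ and whose last entry is $1$. The simplification comes from the fact that the oracle's guarantee is a single event covering all queries. On the failure event, many wrong answers cost no more than one. It therefore does not matter which queries distinguish an alternative, or how many of them do. The whole proof is in §6.1.

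The scope of (1.1) needs a comment. The model of WGL lets queries depend on earlier answers, and their theorem is worded for every algorithm. Their proof, however, fixes one list $q_1,\dots,q_T$ and then builds the oracle from it. We prove (1.2) for every such list, with no further assumption. In §5 we show that (1.1) is false for general adaptive algorithms, so no proof can cover that reading, and we give a corrected statement. The proof of (1.2) does not use §5.

### 1.1 Related Works

The closest argument is §7.1 of WGL, which is the only earlier proof of (1.1) that we know. We keep its central idea: under the null, the oracle imitates a randomly chosen alternative. Bounding a testing risk by a coupling is also classical (Lindvall, 1992). Our change is the way the failure probability is spent, which removes the case analysis.

The usual lower bound argument for statistical queries goes in the opposite direction, with the alternatives imitating the null (Kearns, 1998; Szörényi, 2009; Feldman et al., 2017; Brennan et al., 2020, Theorem A.5). It is short and handles adaptivity, but it does not give (1.1). It requires the null mean to lie within the tolerance of the *alternative*, whereas $M$ is defined through the tolerance of the *null*. The later papers of Yi et al. (2016) and Fan et al. (2018) also concern a different statement. They replace the variance in the tolerance by an upper bound that depends only on the mean and range, and they use the worst-case risk in place of the average risk.

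Our adaptive bound uses the usual argument. The idea of converting one tolerance into the other at a constant cost in sample size comes from the treatment of the VSTAT oracle by Feldman et al. (2017). Feldman (2017) gives another route to adaptive lower bounds for variance-dependent tolerances, by simulating such oracles with VSTAT at a logarithmic cost.

## 2 Background

This section fixes the testing problem and the notation.

**Testing Problem:** Let $\boldsymbol X$ take values in $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal C$ be a family of $N\ge1$ index sets. The null hypothesis is $\boldsymbol X\sim\mathbb P_0$. The alternative is that $\boldsymbol X\sim\mathbb P_{\mathcal S}$ for some $\mathcal S\in\mathcal C$. These distributions are arbitrary.

**Queries:** For a fixed $b>0$, let $\mathcal Q$ be the set of measurable functions $q:\mathcal X\to[-b,b]$. We write $\mu_0(q),\sigma_0^2(q)$ for the mean and variance of $q(\boldsymbol X)$ under $\mathbb P_0$, and $\mu_{\mathcal S}(q),\sigma^2_{\mathcal S}(q)$ for those under $\mathbb P_{\mathcal S}$.

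## 3 Oracle Computational Model

We now restate the model of WGL. A deterministic algorithm $\mathscr A$ asks at most $T$ queries from a space $\mathcal Q_{\mathscr A}\subseteq\mathcal Q$. This space has a capacity $\eta\ge0$, equal to $\log|\mathcal Q_{\mathscr A}|$ when it is finite. Given a sample size $n$ and $\xi\in(0,1/4)$, put

$$\lambda=\frac{2[\eta+\log(1/\xi)]}{n},\qquad \tau_i(q)=\max\big\{b\lambda/3,\ \sqrt\lambda\,\sigma_i(q)\big\}\quad\text{for } i\in\{0\}\cup\mathcal C.\tag{3.1}$$

The omitted value $\xi=0$ is trivial: all tolerances are then infinite, and a constant oracle forces risk one.

**Definition 3.1** (Oracle). A *table* is a function $z:\mathcal Q_{\mathscr A}\to\mathbb R$. It is *accurate for* $\mathbb P_i$ if $|z(q)-\mu_i(q)|\le\tau_i(q)$ for all $q\in\mathcal Q_{\mathscr A}$. A *valid oracle* answers, under each hypothesis $i$, from a random table that is accurate for $\mathbb P_i$ with probability at least $1-2\xi$.

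In particular, $\mu_i$ is itself a table accurate for $\mathbb P_i$. Let $\mathscr A(z)$ denote the transcript of queries and answers when $\mathscr A$ is run on the table $z$. A test $\phi$ maps transcripts to $\{0,1\}$. Its risk is

$$\overline R(\phi)=\overline{\mathbb P}_0(\phi=1)+\frac1N\sum_{\mathcal S\in\mathcal C}\overline{\mathbb P}_{\mathcal S}(\phi=0),$$

where $\overline{\mathbb P}_i$ is the law of the transcript under hypothesis $i$.

## 4 Computational Lower Bound

The lower bound depends on the testing problem through $N$ and the following quantity, which is due to WGL.

**Definition 4.1** (Distinguishable Alternatives). For $m>0$, let $\bar\tau_m(q)$ be $\tau_0(q)$ with $\lambda$ replaced by $2\log(1/\xi)/m$. Define

$$\mathcal C_m(q)=\{\mathcal S\in\mathcal C:|\mu_{\mathcal S}(q)-\mu_0(q)|>\bar\tau_m(q)\},\qquad M_m=\sup_{q\in\mathcal Q}|\mathcal C_m(q)|.$$

We write $\mathcal C(q)=\mathcal C_n(q)$ and $M=M_n$. Since $\eta\ge0$, we have $\bar\tau_n(q)\le\tau_0(q)$.

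**Theorem 4.2.** Let $\mathscr A$ ask any fixed list of at most $T$ queries. There is a valid oracle against which every test satisfies (1.2), and hence (1.1).

*Proof.* Under each alternative, the oracle answers exactly. Under the null, it imitates a uniformly random alternative, except on an event just large enough to keep it valid. A test gains nothing when the imitation takes place. The details are in §6.1. ∎

## 5 Implication for Adaptive Algorithms

In this section the queries may depend on earlier answers. We first show that the bound must change, and then that changing two constants suffices.

### 5.1 Failure of the Unmodified Bound

**Proposition 5.1.** For every $\varepsilon>0$, there are a testing problem, parameters $n,\xi,T$, and an algorithm with finite query space and $\eta=\log|\mathcal Q_{\mathscr A}|$, such that:

(i) the algorithm asks at most $T$ queries, in two batches;

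(ii) the right-hand side of (1.1) exceeds $1-\varepsilon$;

(iii) one test has risk below $\varepsilon$ against every valid oracle.

*Proof.* A query can have a smaller variance under an alternative than under the null. Its answer can then rule out alternatives even when $\mathcal C(q)$ is empty. The first batch uses this to discard almost all candidates, and the second checks the rest individually. The details are in §6.2. ∎

### 5.2 Computational Lower Bound

**Theorem 5.2.** Let $\mathscr A$ ask at most $T$ queries, possibly adaptively.

(i) If $\tau_{\mathcal S}(q)\ge\bar\tau_n(q)$ for all $\mathcal S\in\mathcal C$ and $q\in\mathcal Q_{\mathscr A}$, there is a valid oracle against which every test satisfies (1.2).

(ii) Without that assumption, for any $m\ge26\log(1/\xi)/\lambda$ there is a valid oracle against which every test satisfies

$$\overline R(\phi)\ge\min\Big\{1,\ 1-\frac{2TM_m}{N}+2\xi\Big\}.$$

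One may always take $m=13n$. One may take $m=n$ if $\eta\ge12\log(1/\xi)$.

*Proof.* We apply the same coupling to the queries asked on the table $\mu_0$. For (ii), the centered square of each query controls its variance under the alternatives. The details are in §6.3. ∎

The proof of (i) also covers the variant of the model in which all tolerances use the null variance. In that variant, (1.1) holds unchanged for adaptive algorithms. In the model of §3, part (ii) shows that the risk tends to one whenever $TM_{13n}/N\to0$. The hypotheses of the applications in WGL (their Theorems 5.3, 5.7 and 6.3) are unaffected when $n$ is multiplied by a constant, so Proposition 5.1 does not undermine them.

## 6 Proof of Theoretical Results

We begin with the main theorem, whose proof uses only the definitions above.

### 6.1 Proof of Theorem 4.2

*Proof.* Let $U$ be the union of the sets $\mathcal C(q)$ over the listed queries, and put $u=|U|/N\le TM/N$. Let $z^{\mathcal S}=\mu_{\mathcal S}$, and let $y^{\mathcal S}$ be the table equal to $\mu_{\mathcal S}$ on the list and to $\mu_0$ elsewhere. Since $\bar\tau_n\le\tau_0$,

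$$\mathscr A(y^{\mathcal S})=\mathscr A(z^{\mathcal S}),\qquad z^{\mathcal S}\text{ is accurate for }\mathbb P_{\mathcal S},\qquad y^{\mathcal S}\text{ is accurate for }\mathbb P_0\text{ if }\mathcal S\notin U.\tag{6.1}$$

Enumerate $\mathcal C$ as $\mathcal S_1,\dots,\mathcal S_N$, with the members of $U$ first. Draw $\omega$ uniformly from $(0,1]$ and set $\mathcal S^*=\mathcal S_{\lceil N\omega\rceil}$. Then $\mathcal S^*$ is uniform on $\mathcal C$, and it lies in $U$ exactly when $\omega\le u$. Under $\mathbb P_{\mathcal S}$ the oracle uses the table $z^{\mathcal S}$. Under $\mathbb P_0$ it uses

$$Z=\begin{cases}\mu_0,&\omega\le u-2\xi,\\ y^{\mathcal S^*},&\omega>u-2\xi.\end{cases}$$

The table $Z$ can be inaccurate only if $u-2\xi<\omega\le u$, so the oracle is valid. For any test,

$$\overline R(\phi)=\mathbb E\big[\phi(\mathscr A(Z))+1-\phi(\mathscr A(z^{\mathcal S^*}))\big]\ \ge\ \mathbb P(\omega>u-2\xi)=\min\{1,\,1-u+2\xi\},\tag{6.2}$$

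because the bracket is nonnegative and equals $1$ when $\omega>u-2\xi$. Since $u\le TM/N$, this proves (1.2). ∎

### 6.2 Proof of Proposition 5.1

We use the bounded differences inequality (McDiarmid, 1989). If $f:\{\pm1\}^k\to\mathbb R$ changes by at most $1$ when one coordinate is flipped, then under the uniform measure each of the events $\{f\ge\mathbb Ef+t\}$ and $\{f\le\mathbb Ef-t\}$, for $t>0$, has probability at most $e^{-2t^2/k}$.

*Proof.* Set $b=1$, $\delta=1/250$ and $\xi=e^{-n/31}$. We will take $k$ large, and then $n$ large.

**The problem.** Index the alternatives by $\mathcal S=(s,j)\in\{\pm1\}^k\times[k]$, so that $N=k2^k$. Let $\boldsymbol X=(Y,W)$, where $W$ has one coordinate $W_{\mathcal S}$ for each alternative. To view $\mathcal S$ as an index set, identify it with that coordinate. Under $\mathbb P_0$, let $Y$ be uniform on the signed basis vectors $\pm e_1,\dots,\pm e_k$, and let $W$ be an independent vector of independent uniform signs. Define

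$$\frac{d\mathbb P_{\mathcal S}}{d\mathbb P_0}=1+\frac14\langle s,Y\rangle+\frac34W_{\mathcal S}.$$

This is a density, since $\langle s,Y\rangle$ and $W_{\mathcal S}$ are signs with mean zero.

**The value of $M$.** Fix $q\in\mathcal Q$ and write $\sigma=\sigma_0(q)$. By the Cauchy–Schwarz inequality,

$$|\mu_{\mathcal S}(q)-\mu_0(q)|\le\sigma/4+|\mathbb E_0[qW_{\mathcal S}]|.$$

Also $\bar\tau_n(q)\ge\sqrt{2/31}\,\sigma\ge(1/4+\delta)\sigma$. Hence every $\mathcal S\in\mathcal C(q)$ has $|\mathbb E_0[qW_{\mathcal S}]|>\delta\sigma$. The $W_{\mathcal S}$ are centered and orthonormal, so Bessel's inequality gives $\sum_{\mathcal S}(\mathbb E_0[qW_{\mathcal S}])^2\le\sigma^2$. Therefore $M\le\delta^{-2}$.

**The algorithm.** The first batch consists of $q_v=\langle v,Y\rangle$ for all $v\in\{\pm1\}^k$. Let $a_v$ be the answers, let $\rho$ be the Hamming distance, and put

$$V=\{s:\ a_{-s}<0,\ \text{ and } a_v>0\text{ whenever }\rho(v,s)\le\delta k\}.$$

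The second batch consists of $W_{\mathcal S}$ for all $\mathcal S\in V\times[k]$. The test rejects if some answer in the second batch exceeds $3/8$. The query space has size $2^k+N$, which does not depend on $n$. Thus $\lambda=2/31+2\eta/n\le0.065$ once $n$ is large.

**The number of queries.** Whatever the answers are, any $s,s'\in V$ satisfy $\rho(-s',s)>\delta k$, since $a_{-s'}<0$. If $V$ is nonempty, the function $f=\rho(\cdot,V)$ therefore vanishes on $V$ and exceeds $\delta k$ on $-V$. So either $V\subseteq\{f\le\mathbb Ef-\delta k/2\}$ or $-V\subseteq\{f\ge\mathbb Ef+\delta k/2\}$. In both cases $|V|\le2^ke^{-\delta^2k/2}$. The algorithm asks $2^k+k|V|$ queries, so we may take $T=\lfloor N(1/k+e^{-\delta^2k/2})\rfloor$. The right-hand side of (1.1) is then at least

$$1-\delta^{-2}\big(1/k+e^{-\delta^2k/2}\big)-2\xi.\tag{6.3}$$

**The risk.** Every tolerance is at most $\sqrt{0.065}<3/8$. Each $W_{\mathcal S}$ has null mean zero, so the test accepts on any table accurate for $\mathbb P_0$.

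Now take a table accurate for $\mathbb P_{\mathcal S}$, where $\mathcal S=(s,j)$. The query $q_v$ is a sign with mean $\langle v,s\rangle/(4k)$. This mean is at least $0.248$ when $\rho(v,s)\le\delta k$, and it equals $-1/4$ when $v=-s$. For these $v$ the variance is at most $1-0.248^2<0.94$, so

$$\tau_{\mathcal S}(q_v)\le\sqrt{0.065\cdot0.94}<0.248.$$

Their answers thus have the same signs as their means, which gives $s\in V$. Hence $W_{\mathcal S}$ is asked. Its mean is $3/4$, so the test rejects.

The risk against any valid oracle is therefore at most $4\xi$. Taking $k$ and then $n$ large makes $4\xi<\varepsilon$ and makes (6.3) exceed $1-\varepsilon$. ∎

### 6.3 Proof of Theorem 5.2

*Proof.* Let $\mathcal D(q)=\{\mathcal S:|\mu_{\mathcal S}(q)-\mu_0(q)|>\tau_{\mathcal S}(q)\}$. List the queries that $\mathscr A$ asks on the table $\mu_0$, and let $U$ be the union of their sets $\mathcal D(q)$.

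For $\mathcal S\in U$, put $y^{\mathcal S}=z^{\mathcal S}=\mu_{\mathcal S}$. For $\mathcal S\notin U$, put $y^{\mathcal S}=\mu_0$, and let $z^{\mathcal S}$ equal $\mu_0$ on the list and $\mu_{\mathcal S}$ elsewhere. In the latter case the two tables produce the same transcript, by induction on the round. Thus (6.1) holds. The derivation of (6.2) used nothing else, so (6.2) holds with $u=|U|/N$. It remains to bound $|\mathcal D(q)|$.

In (i), we have $\mathcal D(q)\subseteq\mathcal C(q)$, so $u\le TM/N$.

For (ii), rescale so that $b=1$. Write $\sigma=\sigma_0(q)$, $g=q-\mu_0(q)$ and $\tilde q=g^2/2-1$. Since $|g|\le2$, we have $\tilde q\in\mathcal Q$ and $\sigma_0^2(\tilde q)\le\mathbb E_0[g^4]/4\le\sigma^2$. We claim that

$$\mathcal D(q)\subseteq\mathcal C_m(q)\cup\mathcal C_m(\tilde q),\tag{6.4}$$

which gives $u\le2TM_m/N$.

By the choice of $m$, both $\bar\tau_m(q)$ and $\bar\tau_m(\tilde q)$ are at most $t=\max\{\lambda/39,\ \sigma\sqrt{\lambda/13}\}$. Any $\mathcal S$ outside the right-hand side of (6.4) therefore satisfies

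$$|\mathbb E_{\mathcal S}[g]|\le t,\qquad \mathbb E_{\mathcal S}[g^2]\ge\sigma^2-2t.$$

It suffices to show that $t\le\tau_{\mathcal S}(q)$. This is immediate if $t\le\lambda/3$. Otherwise $\lambda<3t$ and $\lambda\sigma^2=13t^2$. Since $|g|\le2$ also gives $(\mathbb E_{\mathcal S}[g])^2\le2t$, we obtain

$$\tau_{\mathcal S}(q)^2\ge\lambda\sigma_{\mathcal S}^2(q)\ge\lambda(\sigma^2-4t)\ge13t^2-12t^2=t^2.$$

This proves (6.4) and the theorem. ∎
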